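# A One-Cut Proof of Graph Signal Recovery under the Network Nullspace Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the theorem of Jung and Hulsebos that the network nullspace property guarantees exact recovery of clustered graph signals by total variation minimization. The proof lowers a competing signal on the nodes where it is too large. Flow conservation across the cut around these nodes shows that the total variation drops. The same step yields their error bound for approximately clustered signals. We also show that the constant in this bound is optimal and that the recovery condition is necessary.

**Index Terms:** compressed sensing, total variation, semi-supervised learning, network flows, graph cuts

## I. Introduction

Total variation (TV) minimization fills in a graph signal from its values at a few nodes. Jung and Hulsebos [1] showed that it recovers every clustered signal exactly if the sampled nodes satisfy a flow condition, the network nullspace property (NNSP).

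Their proof has two stages. The first extends a flow to an augmented graph and applies Tellegen's theorem, which gives a seminorm inequality for all signals that vanish on the samples. The second feeds this inequality, the analysis nullspace property, into an $\ell_1$-recovery argument from compressed sensing. The related guarantees in [2], [3] also pass through this inequality, and [4] invokes the theorem of [1]. Fenchel duality gives another description of TV minimizers in terms of flows [3], [5].

This paper replaces both stages by one observation about a cut. The nodes at which a competitor exceeds the true signal are unsampled. By the NNSP, the cut around them has more weight inside clusters than between clusters. Lowering the competitor on these nodes therefore improves it. The argument needs no nullspace inequality, auxiliary graph or duality, and it does not presuppose that a minimizer exists. Of Tellegen's theorem, only the fact that flow leaving an unsampled set must re-enter it remains.

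The closest methods come from work on graph cuts. Studying TV through level sets is classical; see the coarea formula in [6]. Guillory and Bilmes [7] bound binary prediction errors through cuts around unlabeled node sets. Chatterjee and Ghoshal [8] sum the optimality conditions of TV denoising over level sets, and their signed boundary count is an unweighted counterpart of the quantity $w-b$ below. Jung [4] derives flows from a cut condition in order to apply [1]. Our main proof uses only the opposite, elementary direction. We are not aware of an earlier proof of the theorem along these lines.

## II. Problem Formulation

### A. Graph Signal Representation of Data

Let $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ be a finite undirected graph with edge weights $W_e>0$. Edges of weight zero affect nothing below and are deleted. Each edge $e$ has a fixed, arbitrary orientation, with endpoints $e^+$ and $e^-$.

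A graph signal is a map $x:\mathcal V\to\mathbb R$. For $\mathcal A\subseteq\mathcal V$, we write $\mathcal I_{\mathcal A}$ for the indicator signal of $\mathcal A$. The *cut* of $\mathcal A$ is the set of edges with exactly one endpoint in $\mathcal A$.

### B. Graph Signal Recovery

The total variation of a signal is the seminorm
$$
\|x\|_{\rm TV}:=\sum_{\{i,j\}\in\mathcal E}W_{i,j}\,|x[i]-x[j]|.
$$
Suppose that $x$ is known on a sampling set $\mathcal M\subseteq\mathcal V$. A signal is *feasible* for $x$ if it agrees with $x$ on $\mathcal M$. The recovery problem is
$$
\text{minimize }\|y\|_{\rm TV}\quad\text{over all }y\text{ feasible for }x. \tag{1}
$$

## III. Recovery Conditions

Fix a partition $\mathcal F$ of $\mathcal V$ into clusters. A signal is *clustered* if it is constant on each cluster. Edges joining different clusters are *boundary* edges and form the set $\partial\mathcal F$. All other edges are *interior*.

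### A. Network Nullspace Property

**Definition 1.** A flow with demands $g:\mathcal V\to\mathbb R$ is a map $f:\mathcal E\to\mathbb R$ such that
$$
\sum_{e:\,e^+=i}f[e]-\sum_{e:\,e^-=i}f[e]=g[i]\qquad\text{for all }i\in\mathcal V. \tag{2}
$$

We regard $f[e]$ as travelling from $e^+$ to $e^-$, so that $g[i]$ is the net outflow at $i$.

**Definition 2** ([1]). The set $\mathcal M$ satisfies NNSP-$\mathcal F$ with constant $\kappa>1$ if every signature $\sigma\in\{-1,1\}^{\partial\mathcal F}$ admits a flow $f$ with

- $g[i]=0$ at each node $i\notin\mathcal M$,
- $f[e]=\kappa\sigma_eW_e$ on each boundary edge,
- $|f[e]|\le W_e$ on each interior edge.

Letting $\kappa$ depend on $\sigma$ gives nothing more, since all the flows can be scaled down to the smallest of the finitely many constants.

In [1], flows are declared non-negative and bounded by $f[e]\le W_e$, although negative values are prescribed on boundary edges. We use signed flows with $|f[e]|\le W_e$, as the follow-up paper [3] does. Every flow allowed by the literal wording of [1] is also allowed here.

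### B. Exact Recovery of Clustered Signals

The following is the main result of [1].

**Theorem 3** ([1, Thm. 3]). *Let $\mathcal M$ satisfy NNSP-$\mathcal F$ and meet every connected component of $\mathcal G$. Then every clustered signal $x$ is the unique solution of* (1).

The condition on components is tacit in [1], and it excludes only cases in which the conclusion is false. On a component without samples, adding a constant changes neither feasibility nor the TV. The NNSP alone does not rule this out, since for a single cluster it holds even with $\mathcal M=\emptyset$.

**A full converse.** Tightness of the NNSP is illustrated in [1] on a chain graph. In fact the condition is necessary on every graph.

**Proposition 4.** *Suppose that for each cluster $\mathcal C\in\mathcal F$, the signal $x=\mathcal I_{\mathcal C}$ is the unique solution of* (1). *Then $\mathcal M$ satisfies NNSP-$\mathcal F$.*

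### C. Recovery of Approximately Clustered Signals

The proof of Theorem 3 also gives the error bound of [1], with no condition on components.

**Theorem 5.** *Let $\mathcal M$ satisfy NNSP-$\mathcal F$ with constant $\kappa>1$. For every signal $x$, every solution $\hat x$ of* (1) *and every clustered signal $z$,*
$$
\|\hat x-x\|_{\rm TV}\le 2\,\frac{\kappa+1}{\kappa-1}\,\|x-z\|_{\rm TV}. \tag{3}
$$

Taking $\kappa=2$ and minimizing over $z$ gives [1, Thm. 4], with its constant $6$. The constant in (3) is the usual one for the stable nullspace property [9, Ch. 4]. Section IV-B shows that it cannot be improved.

## IV. Examples

### A. Chain Graph

A small example shows how the proof works. Take the chain on nodes $1,2,3,4$ with edge weights $2,1,2$, clusters $\{1,2\}$ and $\{3,4\}$, and $\mathcal M=\{1,4\}$. Sending two units of flow along the chain in either direction verifies the NNSP with $\kappa=2$.

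For $x=(0,0,3,3)$, the competitor $(0,1,2,3)$ is too large at node $2$ and too small at node $3$. Correcting these errors in turn gives
$$
(0,1,2,3)\ \to\ (0,0,2,3)\ \to\ (0,0,3,3),
$$
with total variations $5$, $4$ and $3$. Each step saves $2$ on an interior edge and pays $1$ on the boundary edge.

### B. Star Graph

Join an unsampled centre $0$ to sampled leaves $1,2,3$ by edges of weights $\kappa+1$, $\kappa-1$ and $2$. Take the clusters $\{0,1,2\}$ and $\{3\}$. The two interior edges together carry $2\kappa$ in either direction, so the NNSP holds with constant $\kappa$.

Let $x=\mathcal I_{\{2,3\}}$ and $z=\mathcal I_{\{3\}}$. The feasible signal with centre value $t$ has TV equal to $(\kappa+1)(|t|+|1-t|)$, so $\hat x=\mathcal I_{\{0,2,3\}}$ solves (1). We have $\|\hat x-x\|_{\rm TV}=2(\kappa+1)$ and $\|x-z\|_{\rm TV}=\kappa-1$. Hence (3) holds with equality.

## V. Conclusions

Exact recovery under the NNSP comes down to one fact: in the cut of an unsampled set, interior edges outweigh boundary edges. Any feasible signal can therefore be moved to the true one in finitely many steps, each of which lowers the TV. Adding up the gains of these steps gives the optimal stability bound.

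## VI. Proofs

For $\mathcal A\subseteq\mathcal V$, let $b(\mathcal A)$ be the total weight of the boundary edges in its cut, and $w(\mathcal A)$ that of the interior edges in its cut.

**Proof of Theorem 3.** Let $y\ne x$ be feasible. After negating both signals if necessary, the set
$$
\mathcal A:=\{i: y[i]>x[i]\}
$$
is non-empty. It contains no sampled node. Write $b=b(\mathcal A)$ and $w=w(\mathcal A)$.

Choose a signature that directs all boundary edges of the cut out of $\mathcal A$. Its flow carries $\kappa b$ out along these edges. Flow is conserved at every node of $\mathcal A$, so this amount returns along the interior edges of the cut. Thus
$$
\kappa b\le w. \tag{4}
$$
The cut is non-empty because every component contains a sample. Since $\kappa>1$, it follows that $b<w$.

Now lower $y$ on $\mathcal A$ until it first touches $x$:
$$
y':=y-\varepsilon\,\mathcal I_{\mathcal A},\qquad \varepsilon:=\min_{i\in\mathcal A}\,(y[i]-x[i])>0.
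$$
Only the cut edges change their contribution to the TV. On an interior edge with $i\in\mathcal A$ and $j\notin\mathcal A$ we have $y'[i]\ge x[i]=x[j]\ge y'[j]$, so its contribution falls by exactly $\varepsilon W_{i,j}$. The contribution of a boundary edge $e$ rises by at most $\varepsilon W_e$. Hence
$$
\|y\|_{\rm TV}-\|y'\|_{\rm TV}\ge\varepsilon(w-b). \tag{5}
$$

So $y'$ is feasible, has strictly smaller TV than $y$, and differs from $x$ at fewer nodes. Repeating the step leads to $x$, and therefore $\|y\|_{\rm TV}>\|x\|_{\rm TV}$. ∎

For Theorem 5 we record how much each step gains. The resulting inequality (6) is a sharpness bound. The link between such bounds and nullspace properties is known from sparse recovery [10].

**Proof of Theorem 5.** Let $y$ be feasible for the clustered signal $z$, and apply the steps above with $z$ in place of $x$. The condition on components was used only to obtain $b<w$. Thus (4) and (5) still hold, and the steps still end at $z$.

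In each step, $y'-z$ is non-negative on $\mathcal A$ and non-positive elsewhere. Every cut edge therefore lowers its contribution to the TV of the error by $\varepsilon W_e$, so that
$$
\|y-z\|_{\rm TV}-\|y'-z\|_{\rm TV}=\varepsilon(w+b).
$$
With $c:=(\kappa-1)/(\kappa+1)$, inequality (4) is equivalent to $w-b\ge c(w+b)$. Summing (5) over all steps gives
$$
\|y\|_{\rm TV}-\|z\|_{\rm TV}\ge c\,\|y-z\|_{\rm TV}. \tag{6}
$$
Take $y=z+\hat x-x$, which is feasible for $z$. The triangle inequality and $\|\hat x\|_{\rm TV}\le\|x\|_{\rm TV}$ yield
$$
c\,\|\hat x-x\|_{\rm TV}\le\|x-z\|_{\rm TV}+\|x\|_{\rm TV}-\|z\|_{\rm TV}\le2\,\|x-z\|_{\rm TV}.
$$
This is (3). ∎

The converse is the only result for which we use an outside theorem, namely the undirected case of Gale's theorem [11]:

*In a finite multigraph with capacities $W_e$, let the demands $d[i]$ sum to zero. A flow with these demands and with $|f[e]|\le W_e$ on all edges exists if and only if, for every node set $\mathcal A$, the number $|\sum_{i\in\mathcal A}d[i]|$ is at most the total capacity of the cut of $\mathcal A$.*

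**Proof of Proposition 4.** Let $\mathcal C$ be a cluster and let $\emptyset\ne\mathcal A\subseteq\mathcal C\setminus\mathcal M$. The signal $\mathcal I_{\mathcal C\setminus\mathcal A}$ is feasible for $\mathcal I_{\mathcal C}$ and differs from it, so
$$
0<\|\mathcal I_{\mathcal C\setminus\mathcal A}\|_{\rm TV}-\|\mathcal I_{\mathcal C}\|_{\rm TV}=w(\mathcal A)-b(\mathcal A).
$$
Since $w(\mathcal C)=0$, the case $\mathcal A=\mathcal C$ is impossible, so every cluster contains a sample. There are finitely many pairs $(\mathcal C,\mathcal A)$, so some $\kappa>1$ satisfies $\kappa b(\mathcal A)\le w(\mathcal A)$ for all of them.

Given a signature $\sigma$, set $f[e]=\kappa\sigma_eW_e$ on $\partial\mathcal F$. For each unsampled node $i$, let $d[i]$ be the resulting net inflow along boundary edges. For $\mathcal A\subseteq\mathcal C\setminus\mathcal M$ we then have
$$
\Big|\sum_{i\in\mathcal A}d[i]\Big|\le\kappa b(\mathcal A)\le w(\mathcal A). \tag{7}
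$$

In the subgraph induced by $\mathcal C$, merge the sampled nodes into one node $s$, and choose $d[s]$ so that the demands sum to zero. Gale's condition is unchanged when a set is replaced by its complement. It thus suffices to check sets avoiding $s$, for which the condition is (7).

We obtain a flow on the interior edges of $\mathcal C$ that respects the capacities and has net outflow $d[i]$ at each unsampled node. Interior edges between two sampled nodes receive zero flow. Doing this in every cluster extends $f$ to a flow as required by Definition 2. ∎
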